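\documentclass[a4paper,11pt]{article}
\usepackage{jheppub}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-Energy Unitarity of Convex Neural Network Field Theories with a Local Cut-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{A non-trivial Euclidean-invariant field with a finite, continuous two-point function violates reflection positivity in $d\ge2$. Reading it as an effective field theory presumes that the violation stays at the cut-off. We prove this, non-perturbatively and in infinite volume, for scalar fields with a higher-derivative kinetic term at scale $\Lambda$ and even, convex interactions. The potential may have any strength and at most exponential growth, and derivative interactions with bounded Hessian are allowed. These ensembles are infinite width limits of cosine networks with correlated parameters. For every normalised observable at distance $t$ from the reflection plane, the violation is at most $Ce^{-2c\Lambda t}$, with constants independent of the mass, the potential and the number of fields. Up to an error of the same size, correlations across the plane are given by a Hilbert space carrying an exact unitary, positive-energy representation of the Poincar\'e group. For a sufficiently weak quartic coupling in four dimensions, we show that this unitary sector is not Gaussian. The proof rests on a dichotomy that needs no convexity. For any stationary, reflection-invariant Markov field, the violation is either maximal at every distance or decays exponentially.}

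\begin{document}
\maketitle
\flushbottom

\section{Introduction}
\label{sec:intro}

Neural Network Field Theory (NN-FT) specifies a Euclidean field by an architecture $f_\theta$ and a density $P(\theta)$ on its parameters~\cite{HMS,Halverson}. Under the assumptions of the central limit theorem the field is Gaussian at infinite width, and interactions are introduced by correlating the parameters~\cite{Demirtas}. The result describes a quantum system when it is reflection positive, since this is the axiom that supplies a Hilbert space and a self-adjoint Hamiltonian~\cite{OS}.

Harvey~\cite{Harvey} showed that the axiom fails for the ensembles one would naturally compute with. In $d\ge2$, a Euclidean-invariant field with a finite and continuous two-point function is reflection positive only if it is constant. Ferko and Mutchler~\cite{FM} found related obstructions. Harvey distinguishes four versions of NN-FT, according to whether the theory is the finite width ensemble or its limit, and whether it is read as a quantum field theory (QFT) or an effective field theory (EFT). The version he finds fully computable is (EFT\,$|$\,the limit). There the violation is tolerated, because an effective theory makes no claims at its cut-off $\Lambda$.

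This leaves open where the violation lies. As noted in~\cite{Harvey}, the obstruction produces a state of negative norm without fixing its scale. An effective theory is consistent only if no such state appears at low energy, however many fields it involves and including effects invisible in perturbation theory. When the cut-off can be removed, as in the two-dimensional construction of~\cite{Frank}, one may hope to inherit approximate positivity from the limit. For a scalar in four dimensions no interacting limit is expected~\cite{ADC}, so positivity has to be established at fixed cut-off.

This paper establishes it for ensembles of the form
\begin{equation}
    d\mu\;\propto\;\mathcal{D}f\,\exp\Big(-\int d^dx\,\Big[\tfrac12\,f\cdot Q(-\Delta)f+V(f)+W(\nabla f)\Big]\Big),
    \label{eq:action}
\end{equation}
where $Q$ is a polynomial such as $Q(p^2)=m^2+p^2+p^6/\Lambda^4$, and $V$ and $W$ are even and convex. Under the growth conditions listed in Section~\ref{sec:main}, there is an energy $E_*=c\Lambda$ below which the theory is exactly unitary and exactly relativistic. Below $E_*$ all energies are real, all norms are positive, and the states are the low-energy part of a unitary representation of the Poincar\'e group. Everything else contributes $O(e^{-E_*t})$ to a correlation over a distance $t$. The fraction $c$ does not depend on $m$ or $V$.

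The expectation that regulator ghosts are harmless at low energy is an old one. It appears in the work of Lee and Wick~\cite{LeeWick} and of Hawking and Hertog~\cite{HH}, and the kinetic term above was used for the Higgs sector by Jansen, Kuti and Liu~\cite{JKL}. The closest earlier work is that of L\"uscher and Weisz~\cite{LW}, who constructed the non-Hermitian transfer matrix of improved lattice actions and argued that its unphysical features are cut-off effects. See also~\cite{PS}. For free fields with rational propagators, Arici et al.~\cite{Arici} determined exactly when reflection positivity holds. There the ghosts can be read off from the poles. With interactions in infinite volume the spectrum is continuous, and the perturbation is unbounded however small the coupling. We are not aware of an earlier non-perturbative proof of low-energy positivity for a Euclidean-invariant regulator in that setting.

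Several of our tools are borrowed. The Markov structure is Nelson's~\cite{Nelson}. The principle that spectrum of positive type in an indefinite inner product space is real and has a positive spectral measure is developed in~\cite{LMM}, and a reflection symmetry was used in this way for Kramers--Fokker--Planck operators in~\cite{HHS}. Our use of convexity descends from Brascamp and Lieb~\cite{BL} and Helffer and Sj\"ostrand~\cite{HS}. Continuing rotations to boosts is standard when positivity is exact~\cite{OS,FOS}. The two new ingredients are that a violation which is less than maximal at one distance must decay exponentially, and that convexity makes it less than maximal uniformly in the volume and the potential.

Section~\ref{sec:main} states the main theorem and the dichotomy behind it, Section~\ref{sec:cons} draws the consequences for NN-FT, Section~\ref{sec:four} treats four dimensions, Section~\ref{sec:assump} examines the two principal assumptions, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

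\section{The Separation of Scales}
\label{sec:main}

We first need a measure of the violation that depends on distance. Let $\mu$ be a probability measure on continuous fields $f:\R^d\to\R^n$, invariant under time translations and under the reflection $\Theta(x^0,\vec x)=(-x^0,\vec x)$. Observables are elements of $L^2(\mu)$, with $\ip FG=\E[\bar FG]$. We write $U_x$ for translation of an observable by $x$, and $U_t$ for translation by $(t,\vec0)$. Let $\cE_+$ be the space of observables that depend only on the field in $\{x^0>0\}$. The \emph{defect at distance} $t\ge0$ is
\begin{equation}
    \delta(t)=\sup\big\{-\ip{\Theta F}{F}\;:\;F\in U_t\cE_+,\ \|F\|\le1\big\}.
    \label{eq:defect}
\end{equation}
This is a normalised form of the defect of~\cite{Harvey}, taken over every observable beyond distance $t$, with no limit on its degree or spatial extent. It is non-increasing and lies in $[0,1]$. Reflection positivity is the statement $\delta(0)=0$.

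We now specify the ensembles, in units where $\Lambda=1$. Fix $d\ge2$, an integer $k>d/2$ and a constant $\beta\ge1$. Our assumptions are the following.
\begin{itemize}
  \item[(A1)] $Q$ is a real polynomial and, for some $0<m\le1$ and all $s\ge0$,
  \[
  \beta^{-1}(m^2+s+s^k)\le Q(s)\le\beta\,(m^2+s+s^k).
  \]
  \item[(A2)] $V:\R^n\to\R$ is smooth, even and convex, grows at most exponentially, and has $V(0)=0$.
  \item[(A3)] $W:\R^{d\times n}\to\R$ is smooth, even, convex and $O(d)$ invariant, with $W(0)=0$ and Hessian at most $\beta$. If $W\ne0$, then $k>d/2+1$.
\end{itemize}
These allow $V=\lambda|f|^4$ at every $\lambda\ge0$, and the brane action $W=\sqrt{1+|\nabla f|^2}-1$.

Let $\mu_0$ be the centred Gaussian measure with $n$ independent components of covariance $K=Q(-\Delta)^{-1}$. Its fields are continuous, and continuously differentiable if $k>d/2+1$. For a continuous, compactly supported $g:\R^d\to[0,1]$, put
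\begin{equation}
    d\mu_g=Z_g^{-1}\exp\Big(-\int g(x)\,\cV(x)\,d^dx\Big)\,d\mu_0,
    \qquad \cV(x)=V(f(x))+W(\nabla f(x))\ge0 .
    \label{eq:mug}
\end{equation}
The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
There are constants $E_*>0$ and $C<\infty$, depending only on $d$, $k$ and $\beta$, such that the following holds under {\rm(A1)--(A3)}.
\begin{itemize}
  \item[\rm(i)] As $g\to1$ pointwise, $\mu_g$ converges in total variation on every bounded region to a Euclidean-invariant measure $\mu$, under which $f(x)$ has finite moments of all orders.
  \item[\rm(ii)] There is a Hilbert space $\cH$ with a strongly continuous unitary representation of the proper orthochronous Poincar\'e group, whose energy and momentum obey $H\ge|\vec P|$. There is a bounded linear map $\Psi:\cE_+\to\cH$ whose range is a dense subspace of the spectral subspace $\{H<E_*\}$.
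  \item[\rm(iii)] For $x^0\ge0$ we have $\Psi U_x=e^{-x^0H+i\vec x\cdot\vec P}\,\Psi$, and for all $F,G\in\cE_+$,
  \begin{equation}
    \Big|\ip{\Theta F}{U_xG}-\ip{\Psi F}{e^{-x^0H+i\vec x\cdot\vec P}\,\Psi G}_{\cH}\Big|
    \le C\,e^{-E_*x^0}\,\|F\|\,\|G\| .
    \label{eq:main}
  \end{equation}
\end{itemize}
In particular, $\delta(t)\le Ce^{-2E_*t}$ for all $t\ge0$.
\end{theorem}

The boosts in (ii) are the continuation of the Euclidean rotations of $\mu$, in the sense of \eqref{eq:covariance} below. There is no error term in the positivity of $\cH$, the self-adjointness of $H$ or the Poincar\'e relations. The only approximation is in \eqref{eq:main}, where everything above $E_*$ has been dropped.

The exponential form of the bound is optimal. Take $V=W=0$ and let $Q$ have distinct negative roots, as for a Pauli--Villars regulator. At least one pole of $1/Q$ has negative residue, and a test function can be chosen to see only that pole~\cite{Arici}. Translating it by $t$ gives $\ip{\Theta F}{F}=-\int e^{-2tE}d\nu(E)$ with $\nu$ positive and non-zero. Hence $\delta(t)$ is bounded below by a decaying exponential.

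The mechanism behind the theorem is more general. For a closed set $A$, let $\cF_A$ be the intersection over $\epsilon>0$ of the $\sigma$-algebras generated by $f(x)$ with $\dist(x,A)<\epsilon$. Write $\cF_0$ for the case $A=\{x^0=0\}$. We call $\mu$ \emph{Markov} if the fields in $\{x^0>0\}$ and $\{x^0<0\}$ are conditionally independent given $\cF_0$. This expresses locality of the action. If $\Theta$ acts trivially on $\cF_0$, the Markov property implies reflection positivity. With higher derivatives it does not act trivially, because $\cF_0$ contains normal derivatives of the field. What remains true is the following, proved in Appendix~\ref{app:dich}.

\begin{theorem}
\label{thm:dich}
Let $\mu$ be a Markov measure on continuous fields, invariant under time translations and $\Theta$. If $\delta(\tau)\le1-\eta$ for some $\tau>0$ and $0<\eta\le1$, then
\begin{equation}
    \delta(j\tau)\le(2j+1)\Big(1+\frac{72}{\eta^2}\Big)\Big(1-\frac{\eta}{12}\Big)^{j},
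    \qquad j=1,2,\dots
    \label{eq:dich}
\end{equation}
Thus either $\delta(t)=1$ for every $t$, or $\delta(t)$ decays exponentially.
\end{theorem}

No mass gap is assumed, so the correlations themselves may decay arbitrarily slowly. For the ensembles \eqref{eq:action} we verify the hypothesis at $\tau=1$ by conditioning on the part of the field that is even under $\Theta$. The odd part vanishes on the plane, so near the plane it is controlled by its gradient alone. This is why the mass drops out of the constants.

\section{Consequences for Neural Network Field Theory}
\label{sec:cons}

\subsection{(EFT\,$|$\,the limit): the effective theory is consistent}

The measure $\mu$ is an infinite width limit of the type introduced in~\cite{Halverson,Demirtas}. For each component take the cosine network
\begin{equation}
    f_\theta(x)=\sqrt{\frac{2K(0)}{N}}\sum_{i=1}^N\cos(w_i\cdot x+b_i),
\end{equation}
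with independent uniform phases, and independent frequencies of density proportional to $1/Q(|w|^2)$. Correlate the parameters by multiplying their density by
\[
    \exp\Big(-\epsilon^d\sum_{x\in\epsilon\mathbb{Z}^d}g(x)\,\cV(x)\Big),
\]
evaluated on $f_\theta$, and normalising. This weight is a bounded continuous function of finitely many values and gradients of the network, so the central limit theorem gives the limit $N\to\infty$. Sending $\epsilon\to0$ and then $g\to1$ gives the finite-dimensional distributions of $\mu$.

The theorem of~\cite{Harvey} applies to $\mu$ and gives $\delta(0)>0$. Theorem~\ref{thm:main} locates this violation. Restoring units with $E_*=c\Lambda$, an observable at distance $1/p$ from the plane violates positivity by at most $Ce^{-2c\Lambda/p}$, which is smaller than every power of $p/\Lambda$. The bound makes no reference to a continuum theory or to a known answer. For this class, (EFT\,$|$\,the limit) therefore has a quantum interpretation of its own.

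\subsection{(EFT\,$|$\,finite $N$): sums of independent features}

The constants do not depend on the number of components. We may therefore apply the theorem to $N$ independent copies $f_1,\dots,f_N$ of one ensemble, and restrict to observables of $N^{-1/2}\sum_if_i$. The connected four-point function of this sum is proportional to $1/N$, while its defect is at most $Ce^{-2c\Lambda t}$ for every $N$. This has the form of the scale separation asked for in~\cite{Harvey}, so independence of the features does not prevent it. However, each feature here is itself an infinite width limit. We make no claim about networks with finitely many parameters.

\section{Four Dimensions}
\label{sec:four}

At strong coupling every excitation may lie above $E_*$, in which case $\cH$ contains only the vacuum. One should therefore check that $\cH$ can contain light states and that the interaction reaches them. Take
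\begin{equation}
    d=4,\qquad n=1,\qquad Q(s)=m^2+s+s^3,\qquad V=\lambda f^4,\qquad W=0 .
    \label{eq:phi4}
\end{equation}
Fix a smooth, non-negative, non-zero function $a$ with compact support in $\{x^0>1\}$, and set
\[
    O_1=\int m^3a(mx)\,f(x)\,d^4x,\qquad O_2=O_1^2-\E[O_1^2].
\]
These observables have size of order $1/m$ and lie beyond distance $1/m$ from the plane. For any centred Gaussian field, Wick's theorem gives $\ip{\Theta O_2}{O_2}=2\ip{\Theta O_1}{O_1}^2$. Appendix~\ref{app:four} shows that this relation fails inside $\cH$.

\begin{theorem}
\label{thm:four}
For the ensemble \eqref{eq:phi4} there are constants $I_2,I_4>0$, depending only on $a$, such that as $m\to0$, uniformly in $0<\lambda\le m^3$,
\begin{align}
    \|\Psi O_1\|^2&=I_2+o(1),\\
    \|\Psi O_2\|^2-2\|\Psi O_1\|^4&=-24\lambda\,\big(I_4+o(1)\big)+O\big(e^{-2E_*/m}\big).
\end{align}
\end{theorem}

The first line says that a state orthogonal to the vacuum $\Psi1$ survives Euclidean evolution for a time $1/m$, so there are excitations with energy $O(m)$. With $\lambda=(m/\Lambda)^3$, the second line gives an interaction that is a power of $m/\Lambda$, while the defect at the same distance is exponentially small in $\Lambda/m$. We thus have an exactly Euclidean-invariant ensemble in four dimensions whose light sector is unitary, relativistic and non-Gaussian, with an arbitrarily large hierarchy $\Lambda/m$. The condition $\lambda\le m^3$ is used only to evaluate the interaction and is not needed in Theorem~\ref{thm:main}.

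\section{Two Assumptions Revisited}
\label{sec:assump}

\subsection{Assumption one: a local cut-off.}

The conclusion depends on the regulator. Consider the free field with a sharp momentum cut-off, as realised in~\cite{Halverson,Demirtas}. Its samples are real analytic, so the field in any half-space determines it everywhere. The observable $f(x)-f(\Theta x)$ is odd under $\Theta$ and belongs to $U_t\cE_+$ for every $t$. Therefore $\delta(t)=1$ at every distance. Replacing the sharp cut-off by a polynomial $Q$ changes only the prior of the network, and turns a maximal defect into an exponentially small one.

\subsection{Assumption two: convexity.}

Convexity excludes double wells. It therefore excludes tuning a negative bare mass to reach the critical point at fixed quartic coupling, and we do not prove low-energy unitarity there. Theorem~\ref{thm:dich} does reduce that problem to a single estimate. Convexity is not used in Appendix~\ref{app:dich} or in Appendix~\ref{app:recon}. Hence any Euclidean-invariant Markov measure on continuous fields with $\delta(\tau)<1$ at one distance satisfies (ii) and (iii) of Theorem~\ref{thm:main}, with constants depending on $\tau$ and $\delta(\tau)$.

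\section{Conclusion}
\label{sec:conc}

The obstruction of~\cite{Harvey} forces a Euclidean-invariant ensemble with a finite, continuous and non-constant kernel to violate reflection positivity. For higher-derivative cut-offs and convex interactions satisfying (A1)--(A3), we have shown that the violation lies entirely above a fixed fraction of the cut-off. Below it there is a positive Hilbert space with exact Poincar\'e symmetry, and in four dimensions that sector can be both light and non-Gaussian.

We have not optimised $E_*$, which one would expect to be comparable to the lightest ghost mass. We have also not constructed scattering states or an algebra of local operators on $\cH$. These questions, the bound $\delta(\tau)<1$ near a critical point, and the extension to gauge fields remain open.

\appendix

\section{Proof of Theorem~\ref{thm:dich}}
\label{app:dich}

The Markov property gives a transfer operator that is self-adjoint for an indefinite inner product. The hypothesis forces its slowly decaying vectors to have positive norm. This fixes the sign of the imaginary part of its resolvent, which gives a positive spectral measure.

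\paragraph{Step 1: the transfer operator.}
Let $\mathcal K=L^2(\cF_0)$, let $\Pi$ be the orthogonal projection onto $\mathcal K$, and put $J=\Theta|_{\mathcal K}$ and $T=\Pi U_\tau|_{\mathcal K}$. Then $J$ is a unitary involution and $\|T\|\le1$. Since $U_{-\tau}=\Theta U_\tau\Theta$, we have $T^*=JTJ$.

Suppose $G$ depends on $\cF_0$ and the field in $\{x^0>0\}$. By the Markov property, $U_\tau\Pi G$ is the conditional expectation of $U_\tau G$ given $\cF_{\{x^0=\tau\}}$ and the field in $\{x^0<\tau\}$. Projecting further gives $\Pi U_\tau G=T\Pi G$. Using the Markov property once more,
\begin{equation}
    \ip{\Theta F}{U_{j\tau}F}=\ip{\Pi F}{JT^j\,\Pi F},\qquad F\in\cE_+ .
    \label{eq:transfer}
\end{equation}
For $v\in\mathcal K$, the observable $U_\tau v$ is the limit as $\epsilon\downarrow0$ of $U_{\tau+\epsilon}v\in U_\tau\cE_+$. Here we use that translations are strongly continuous, because the fields are continuous. The hypothesis therefore gives
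\begin{equation}
    \ip{Tv}{JTv}=\ip{\Theta U_\tau v}{U_\tau v}\ge-(1-\eta)\|v\|^2 .
    \label{eq:hyp}
\end{equation}

\paragraph{Step 2: slow vectors are mostly even.}
Let $u\in\mathcal K$, let $u_-=\frac12(u-Ju)$, and let $D=1-TT^*$, so that $0\le D\le1$. Apply \eqref{eq:hyp} to $v=T^*u_-$, for which $Tv=u_--Du_-$. We obtain
\[
    -(1-\eta)\|u_-\|^2\le-\|u_-\|^2+2\ip{u_-}{Du_-}+\ip{Du_-}{JDu_-}\le-\|u_-\|^2+3\ip{u_-}{Du_-}.
\]
The form $\ip{\cdot}{D\,\cdot}$ is convex and $\|T^*Ju\|=\|Tu\|$. Hence
\begin{equation}
    \eta\,\|u_-\|^2\le\tfrac32\big(2\|u\|^2-\|Tu\|^2-\|T^*u\|^2\big).
    \label{eq:odd}
\end{equation}
Put $r=\sqrt{1-\eta/12}$. Take $|z|\ge r$ and write $\xi=(z-T)u$. For $u\neq0$, both $\|Tu\|$ and $\|T^*u\|$ are at least $|\ip{u}{Tu}|/\|u\|\ge r\|u\|-\|\xi\|$. Their squares are therefore at least $r^2\|u\|^2-2\|u\|\|\xi\|$. Inserting this in \eqref{eq:odd}, and using $\ip u{Ju}=\|u\|^2-2\|u_-\|^2$, gives
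\begin{equation}
    \ip{u}{Ju}\ge\tfrac12\|u\|^2-\frac{12}{\eta}\|u\|\,\|\xi\|\ge-\frac{72}{\eta^2}\|\xi\|^2 .
    \label{eq:coercive}
\end{equation}

\paragraph{Step 3: the outer spectrum is real.}
Since $JT$ is self-adjoint,
\begin{equation}
    \im\ip{\xi}{Ju}=-(\im z)\,\ip u{Ju}.
    \label{eq:im}
\end{equation}
For non-real $z$ with $|z|\ge r$, equations \eqref{eq:coercive} and \eqref{eq:im} give $\|u\|\le(24/\eta+2/|\im z|)\,\|\xi\|$. So $z$ is not an approximate eigenvalue of $T$, and hence not a boundary point of its spectrum. Each of the sets $\{|z|>r,\ \pm\im z>0\}$ is connected and contains resolvent points. Both therefore lie in the resolvent set.

\paragraph{Step 4: a positive measure.}
Fix $\xi\in\mathcal K$, and set $b=72\eta^{-2}\|\xi\|^2$ and
\[
    R(z)=\ip{\xi}{J(z-T)^{-1}\xi}.
\]
For $|z|>1$ we have $R(z)=\sum_{j\ge0}a_jz^{-j-1}$, where $a_j=\ip\xi{JT^j\xi}$ is real.

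The map $w=z+r^2/z$ sends $\{|z|>r,\ \im z>0\}$ conformally onto the upper half-plane. By \eqref{eq:coercive} and \eqref{eq:im}, the function $\Phi(w)=bz-R(z)$ has non-negative imaginary part there. It is also holomorphic and real at real $w$ with $|w|>1+r^2$. Nevanlinna's representation theorem then gives
\[
    \Phi(w)=\alpha_1w+\alpha_0+\int\frac{d\sigma(s)}{s-w},
\]
with $\sigma$ a finite positive measure on $[-1-r^2,1+r^2]$. Since $\Phi(w)=bw-br^2/z-R(z)$, letting $w\to\infty$ gives $\alpha_1=b$ and $\alpha_0=0$. Thus
\[
    R(z)+\frac{br^2}{z}=\int\frac{d\sigma(s)}{z+r^2/z-s}.
\]
Let $z_\pm$ be the roots of $z^2-sz+r^2$. The integrand expands as $\sum_j\pi_j(s)z^{-j-1}$, where
\[
    \pi_j(s)=\sum_{i=0}^jz_+^{\,i}z_-^{\,j-i}
\]
is a rescaled Chebyshev polynomial. Comparing coefficients gives $\sigma(\R)=a_0+br^2$, and $a_j=\int\pi_j\,d\sigma$ for $j\ge1$.

Take $\xi=\Pi F$ and use \eqref{eq:transfer}. For every $F\in\cE_+$ we obtain a positive measure $\sigma_F$ on $[-1-r^2,1+r^2]$ with
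\begin{equation}
    \ip{\Theta F}{U_{j\tau}F}=\int\pi_j\,d\sigma_F\quad(j\ge1),
    \qquad
    \sigma_F(\R)\le\Big(1+\frac{72}{\eta^2}\Big)\|F\|^2 .
    \label{eq:star}
\end{equation}
If $|s|\ge2r$, the roots are real and have the same sign, so $\pi_{2j}(s)\ge0$. If $|s|<2r$, both have modulus $r$, so $|\pi_{2j}(s)|\le(2j+1)r^{2j}$. Since $\ip{\Theta U_{j\tau}F}{U_{j\tau}F}=\ip{\Theta F}{U_{2j\tau}F}$, this proves \eqref{eq:dich}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Steps 1--5 construct $\mu$ and show that it satisfies \eqref{eq:star}, with $\tau=1$ and $\eta$ depending only on $d,k,\beta$. Steps 6--9 build the Hilbert space from \eqref{eq:star} and Euclidean invariance.

\subsection{The ensemble and its defect}

It suffices to prove the inequalities of this subsection for real observables.

\paragraph{Step 1: a correlation inequality in finite dimensions.}

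\begin{lemma}
\label{lem:corr}
Let $\cX$ be a finite-dimensional Euclidean space, and let $d\nu\propto e^{-S}dy$ be a probability measure with $S(y)-\frac12|y|^2$ smooth and convex. Let $M\ge1$, and let $\chi$ be a linear map on $\cX$ such that
\[
    |\chi h|\le M|h|,\qquad S''(y)(\chi h,\chi h)\le M^2S''(y)(h,h)\qquad\text{for all }y,h .
\]
Suppose $F\in L^2(\nu)$ is invariant under translations in the range of $1-\chi$, and $G\in L^2(\nu)$ under translations in the range of $\chi$. Then
\[
    |\Cov(F,G)|\le\sqrt{1-M^{-2}}\;\|F\|\,\|G\| .
\]
\end{lemma}

\begin{proof}
We may assume $\E F=0$. For a smooth, compactly supported vector field $u$, put $\nabla^*u=\nabla S\cdot u-\operatorname{div}u$. Integration by parts gives
\[
    \|\nabla^*u\|^2=\E\Big[S''(u,u)+\sum_{i,j}\partial_iu_j\,\partial_ju_i\Big]
    \le\E\Big[S''(u,u)+\sum_i|\partial_iu|^2\Big],
\]
with equality when $u$ is a gradient. The hypotheses on $\chi$ therefore imply
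\[
    \|\nabla^*(\chi\nabla w)\|\le M\,\|\nabla^*\nabla w\|,\qquad w\in C_c^\infty(\cX).
\]
By their invariance, $F$ is orthogonal to $\nabla^*((1-\chi)\nabla w)$ and $G$ is orthogonal to $\nabla^*(\chi\nabla w)$. Hence for every real $s$,
\begin{equation}
    \ip{F}{\nabla^*\nabla w}=\ip{F-sG}{\nabla^*(\chi\nabla w)}\le M\,\|F-sG\|\,\|\nabla^*\nabla w\| .
    \label{eq:dual}
\end{equation}

The functions $\nabla^*\nabla w$ are dense among the centred elements of $L^2(\nu)$. Indeed, a function $F'$ orthogonal to all of them solves $\nabla^*\nabla F'=0$, and is smooth by elliptic regularity. It obeys $\E[\zeta^2|\nabla F'|^2]\le4\,\E[F'^2|\nabla\zeta|^2]$ for all $\zeta\in C_c^\infty$, so it is constant.

Thus \eqref{eq:dual} gives $\|F\|\le M\|F-sG\|$. Minimising over $s$ completes the proof.
\end{proof}

\paragraph{Step 2: the inequality for fields.}
Write $\|h\|_Q^2=\int h\cdot Q(-\Delta)h$. By (A1) this is comparable to $m^2\|h\|_{L^2}^2+\sum_{i=1}^k\|\nabla^ih\|_{L^2}^2$, with constants depending only on $d,k,\beta$. Let $A,B$ be closed sets. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ within some positive distance of $A$, and equal to $0$ within some positive distance of $B$. We claim that, under $\mu_g$,
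\begin{equation}
    |\Cov(F,G)|\le\gamma\,\|F\|\,\|G\|,\qquad F\in L^2(\cF_A),\quad G\in L^2(\cF_B),
    \label{eq:maxcorr}
\end{equation}
with $\gamma<1$ depending only on $d,k,\beta$ and $M_0$, in each of two cases.
\begin{itemize}
  \item[(a)] $\|\chi h\|_Q\le M_0\|h\|_Q$ for all $h$.
  \item[(b)] $\|\chi h\|_Q\le M_0\|h\|_Q$ for all $h$ odd under $\Theta$. In addition $g$, $\chi$ and $A$ are invariant under $\Theta$, and $\Theta F=-F$.
\end{itemize}

By density, we may take $F$ and $G$ to be bounded functions of finitely many field values, at points near which $\chi=1$ and $\chi=0$ respectively. In case (b) we antisymmetrise the approximation to $F$. We may also replace $\int g\cV$ by its Riemann sum over $\epsilon\mathbb Z^d$ with $\epsilon\le1$, since the resulting measures converge to $\mu_g$ in total variation by dominated convergence.

Only a finite set of points is now involved, which we take to be symmetric under $\Theta$. Let $\cX$ be the space of field values at these points, together with the gradients if $W\ne0$. Give $\cX$ the norm obtained by minimising $\|\cdot\|_Q$ over interpolating functions. The image of $\mu_0$ is the standard Gaussian for this norm, so the interacting measure has the form required by Lemma~\ref{lem:corr}.

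In case (a), multiplication by $\chi$ acts on $\cX$ with norm at most $M_0$. The $V$ term of the Hessian does not increase, because
\[
    V''(\chi h,\chi h)=\chi(x)^2\,V''(h,h)\le V''(h,h)
\]
at each point. No upper bound on $V''$ is needed. For the $W$ term, let $\tilde h$ be the minimising interpolant of $h\in\cX$. By (A3) and the Sobolev inequality on each unit cube, the $W$ term evaluated on $\chi h$ is at most
\[
    \beta\sum_{x\in\epsilon\mathbb Z^d}\epsilon^d\,|\nabla(\chi\tilde h)(x)|^2\le C_1\|\chi\tilde h\|_Q^2\le C_1M_0^2\,|h|^2 ,
\]
with $C_1=C_1(d,k,\beta)$. The lemma applies with $M^2=\max\big(1,(1+C_1)M_0^2\big)$.

In case (b), split $\cX$ orthogonally into its even and odd parts under $\Theta$, and condition on the even part. The conditional measure again has the form required by the lemma. The map $\chi$ preserves the odd subspace. It satisfies the same bounds there, because the minimising interpolant of odd data is odd. Finally, the conditional measure is symmetric under a change of sign of the odd part, so $F$ has conditional mean zero. Apply the lemma conditionally, and then the Cauchy--Schwarz inequality in the even part. This proves \eqref{eq:maxcorr}.

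\paragraph{Step 3: the Markov property and moment bounds.}
If $A,B$ are closed and $A\cup B=\R^d$, then $\cF_A$ and $\cF_B$ are conditionally independent given $\cF_{A\cap B}$ under $\mu_g$. For $\mu_0$ this is Nelson's argument~\cite{Nelson}, which we recall.

Give the Sobolev space $H^{-k}$ the inner product defined by $K$. Up to null sets, $\cF_A$ is generated by the Gaussian variables $f(\varphi)$ with $\varphi\in H^{-k}$ supported in $A$. Let $\varphi'$ be the orthogonal projection of such a $\varphi$ onto the distributions supported in $B$. Then $K(\varphi-\varphi')$ vanishes in the interior of $B$. So does $\varphi-\varphi'$, since $Q(-\Delta)$ is a differential operator. The complement of $A$ lies in that interior, so $\varphi'$ is supported in $A\cap B$. For Gaussian variables this is conditional independence. The property passes to $\mu_g$, whose density is the product of an $\cF_A$-measurable and an $\cF_B$-measurable factor.

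We also use the Brascamp--Lieb moment inequality~\cite[Theorem~5.1]{BL}. It says that multiplying a Gaussian measure by a log-concave function, and normalising, does not increase $\E|\ell-\E\ell|^q$ for any linear functional $\ell$ and $q\ge1$. It extends to $\mu_g$ through the Riemann sums above. Since $V$ and $W$ are even, all means vanish. The moments of linear functionals under $\mu_g$ are therefore bounded by those under $\mu_0$. By the growth assumptions, $\|\cV(x)\|_{L^2(\mu_g)}$ is bounded uniformly in $x$ and $g$.

\paragraph{Step 4: infinite volume.}
For a non-empty closed set $A$, put
\[
    A_i=\{x:\dist(x,A)\le3i/m\},\qquad B_i=\{x:\dist(x,A)\ge3i/m\}.
\]
Mollifying an indicator function at scale $1/m$ gives a $\chi$ separating $A_{i-1}$ from $B_i$, with $|\nabla^l\chi|\le C_lm^l$. Since $m\le1$, the Leibniz rule shows that case (a) applies, with a constant $\gamma_1<1$ independent of $A$, $i$ and $g$.

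Let $G\in L^2(\cF_{B_i})$ be centred. Its conditional expectation given $\cF_{A_{i-1}}$ has norm at most $\gamma_1\|G\|$, and is $\cF_{B_{i-1}}$-measurable by Step~3. Iterating, we find $\|\E[G|\cF_A]\|\le\gamma_1^{\,i}\|G\|$.

Along the straight line from $g$ to $g'$, the derivative of $\E F$ is $-\int(g'-g)(x)\Cov(F,\cV(x))\,d^dx$. Hence, for bounded $\cF_A$-measurable $F$,
\begin{equation}
    |\E_{g'}F-\E_gF|\le C'\,\|F\|_\infty\int|g'-g|(x)\,e^{-\kappa m\dist(x,A)}\,d^dx ,
    \label{eq:tv}
\end{equation}
where $\kappa>0$ and $C'$ do not depend on $A,g,g'$. The constant $C'$ may depend on $V$, $m$ and $n$, but it is used only to prove convergence.

Taking $A$ to be a ball, \eqref{eq:tv} gives convergence in total variation on bounded regions to a measure $\mu$ on continuous fields. The limit does not depend on how $g\to1$, so it is Euclidean invariant. It inherits the moment bounds of Step~3. This proves (i).

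Now take $A$ to be a slab $\{|x^0|\le L\}$, and $g=g_0(x^0)g_1(\vec x)$ with $g_1$ fixed and $g_0\to1$. Then \eqref{eq:tv} gives convergence in total variation on every slab to a measure $\mu_{g_1}$. This measure is invariant under time translations and $\Theta$. By \eqref{eq:tv} again, $\mu_{g_1}\to\mu$ on bounded regions as $g_1\to1$.

The measure $\mu_{g_1}$ is Markov, because conditional independence survives limits in total variation~\cite{Lauritzen}. To see this directly, let $F$ be a bounded function of the field in $\{0<x^0<L\}$. Conditional independence says that $\inf_G\|F-G\|$ is the same whether $G$ is $\cF_0$-measurable or may also depend on the field in $\{-L<x^0<0\}$. Both infima can be restricted to $|G|\le\|F\|_\infty$, so both are continuous in total variation. Finally let $L\to\infty$.

\paragraph{Step 5: the defect is less than maximal.}
Let $g$ be invariant under $\Theta$. Take $A=\{x^0=0\}$ and $B=\{x^0\ge1\}$. Let $\chi$ be an even function of $x^0$, equal to $1$ for $|x^0|\le\frac13$ and to $0$ for $|x^0|\ge\frac23$. An odd function $h$ vanishes on the plane, so
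\[
    \int_{|x^0|\le1}|h|^2\le\int|\partial_0h|^2 .
\]
This controls the terms of the Leibniz rule in which every derivative falls on $\chi$. Case (b) therefore applies with $M_0$, and hence $\gamma$, depending only on $d,k,\beta$.

Let $G\in L^2(\cF_B)$, let $Y=\E[G|\cF_0]$, and let $Y_-=\frac12(Y-\Theta Y)$. By \eqref{eq:maxcorr}, $\|Y_-\|^2=\ip{Y_-}{G}\le\gamma\|Y_-\|\|G\|$. The Markov property then gives
\[
    \ip{\Theta G}{G}=\ip{\Theta Y}{Y}\ge-\|Y_-\|^2\ge-\gamma^2\|G\|^2 .
\]
This inequality passes to $\mu_{g_1}$, which thus has $\delta(1)\le1-\eta$ with $\eta=1-\gamma^2$. By Appendix~\ref{app:dich}, $\mu_{g_1}$ satisfies \eqref{eq:star} with $\tau=1$.

The measures $\sigma_F$ have bounded mass and support, so they have weak limit points. Hence \eqref{eq:star} holds for $\mu$, first for bounded functions of finitely many field values and then, by density, for all $F\in\cE_+$.

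\subsection{The Hilbert space}
\label{app:recon}

From now on we use only that $\mu$ is a Euclidean-invariant measure on continuous fields satisfying \eqref{eq:star}, in units where $\tau=1$. The constants $C$ depend only on $\eta$.

\paragraph{Step 6: the low-energy spectral measure.}
Put $r_1=(1+r)/2$, $E_*=-\log r_1$ and $I=\{z\in\R:r_1<|z|\le1\}$. Label the roots so that $|z_-|\le r\le|z_+|\le1$. If $|z_+|\le r_1$, then $|\pi_j|\le r_1^j/(1-r/r_1)$. If $|z_+|>r_1$, then $z_+\in I$ and
\[
    \pi_j=\frac{z_+^{j+1}-z_-^{j+1}}{z_+-z_-}=\frac{z_+^2}{z_+^2-r^2}\,z_+^j+O(r^j),
\]
where the coefficient of $z_+^j$ is positive and bounded. By \eqref{eq:star} and polarisation, there are measures $\rho_{F,G}$ on $I$ such that
\begin{equation}
    \Big|\ip{\Theta F}{U_jG}-\int_Iz^j\,d\rho_{F,G}(z)\Big|\le C\,r_1^j\,\|F\|\,\|G\|,\qquad j\ge0 .
    \label{eq:rho}
\end{equation}
For $F=G$ the measure can be taken positive, with mass at most $C\|F\|^2$.

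These measures are unique. If a finite complex measure on $I$ has moments $O(r_1^j)$, then its Cauchy transform extends holomorphically to $|z|>r_1$, and the measure vanishes by Stieltjes inversion. In particular, $\rho_{F,G}$ is sesquilinear in $F$ and $G$.

\paragraph{Step 7: energy and momentum.}
Let $\cH_<$ be the Hilbert space obtained from $\cE_+$ with the non-negative form $\rho_{F,G}(I)$, by removing null vectors and completing. Let $\Psi$ be the canonical map, which is bounded.

By uniqueness, spatial translations and rotations preserve $\rho$, and so act unitarily. Likewise $\rho_{U_tF,G}=\rho_{F,U_tG}$ for $t\ge0$. Repeated use of the Cauchy--Schwarz inequality gives
\[
    \|\Psi U_tF\|\le\|\Psi F\|^{1-2^{-l}}\,\|\Psi U_{2^lt}F\|^{2^{-l}},
\]
and letting $l\to\infty$ shows that $\|\Psi U_tF\|\le\|\Psi F\|$. Thus $U_t$ induces a strongly continuous self-adjoint contraction semigroup $e^{-tH}$. It commutes with the spatial translations $e^{i\vec x\cdot\vec P}$.

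Uniqueness also gives $d\rho_{F,U_1G}=z\,d\rho_{F,G}$, so $\rho_{F,F}$ is the spectral measure of $e^{-H}$ in the vector $\Psi F$. It is therefore carried by $(r_1,1]$, and $0\le H<E_*$. Write $x^0=j+s$ with $0\le s<1$, and apply \eqref{eq:rho} to $F$ and $U_{(s,\vec x)}G$. This proves (iii), with $\cH_<$ in place of $\cH$.

\paragraph{Step 8: rotations give local boosts.}
If $F$ depends on the field in a ball about the origin, define $\Psi F=e^{tH}\Psi U_tF$ for any large $t$. This makes sense because $H$ is bounded. Let $\cD$ consist of those $F$ whose $SO(d)$ orbit spans a finite-dimensional space. By the Peter--Weyl theorem, $\Psi\cD$ is dense in $\cH_<$.

On each such finite-dimensional space, the action of $SO(d)$ extends holomorphically to $SO(d,\mathbb C)$. A proper orthochronous Lorentz transformation $L$ defines an element of $SO(d,\mathbb C)$ through its action on $(ip_0,\vec p)$. We write $\varrho(L)$ for the resulting operator on $\cD$.

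For $F,G\in\cD$, let $\omega_{F,G}$ be the joint spectral measure of $(H,\vec P)$ between $\Psi F$ and $\Psi G$. Put $e(x,p)=e^{-p_0x^0+i\vec p\cdot\vec x}$. By Step~7, uniformly in $\vec x$,
\begin{equation}
    S_{F,G}(x):=\ip{\Theta F}{U_xG}=\int e(x,p)\,d\omega_{F,G}(p)+O(e^{-E_*x^0}).
    \label{eq:asym}
\end{equation}
Let $R_\alpha$ be the rotation through $\alpha$ from the $x^0$ axis towards the $x^1$ axis. Since $\Theta R_\alpha\Theta=R_{-\alpha}$, Euclidean invariance gives $S_{F,G}(x)=S_{R_{-\alpha}F,R_\alpha G}(R_\alpha x)$. Let $\Gamma=i\,\partial_\alpha R_\alpha|_{\alpha=0}$, acting on $\cD$. Differentiating, and recalling that $S_{F,G}$ is antilinear in $F$, we get the identity of tempered distributions
\begin{equation}
    S_{\Gamma F,G}+S_{F,\Gamma G}+i(x^0\partial_1-x^1\partial_0)S_{F,G}=0 .
    \label{eq:ward}
\end{equation}
Direct computation gives $i(x^0\partial_1-x^1\partial_0)e=Xe$, where $X=p_1\partial_{p_0}+p_0\partial_{p_1}$. The flow of $X$ is a boost $L_s$, with $\varrho(L_s)=e^{-s\Gamma}$. Define
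\[
    \Xi(h)=\int h\,d(\omega_{\Gamma F,G}+\omega_{F,\Gamma G})+\int Xh\;d\omega_{F,G}.
\]
We claim that $\Xi(h)=0$ for all smooth $h$ with compact support in $\{p_0<E_*\}$.

Pair \eqref{eq:ward} with $\psi_0(x^0-t)\psi_1(\vec x)$. Here $\psi_0\ge0$ is a non-zero smooth bump function, with Laplace transform $h_0>0$, and $\psi_1$ has Fourier transform $h_1\in C_c^\infty$. Move the derivatives onto the test function and insert \eqref{eq:asym}. The result is
\[
    \Xi\big(e^{-tp_0}h_0(p_0)h_1(\vec p)\big)=O(t\,e^{-E_*t}),\qquad t\to\infty .
\]
So the distribution $u\mapsto\Xi(u(p_0)h_0h_1)$, which is supported in $[0,E_*]$, has Laplace transform $O(te^{-E_*t})$. Its Cauchy transform is the integral of that Laplace transform against $e^{tz}$, and hence extends holomorphically to $\operatorname{Re}z<E_*$. The distribution therefore vanishes on $(-\infty,E_*)$. Sums of products are dense among test functions, so the claim follows.

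Applied to $\varrho(L_s)F$ and $\varrho(L_s)G$, the claim says that $\int h\circ L_{-s}\;d\omega_{\varrho(L_s)F,\varrho(L_s)G}$ is constant in $s$, as long as the support of the integrand stays in $\{p_0<E_*\}$. Therefore
\begin{equation}
    \omega_{\varrho(L)F,\,\varrho(L)G}(L\Sigma)=\omega_{F,G}(\Sigma)
    \label{eq:covariance}
\end{equation}
for any boost $L$, in any direction, and any Borel set $\Sigma$ that stays in $\{p_0<E_*\}$ along the boost. The same identity holds for spatial rotations by Step~7.

\paragraph{Step 9: the Poincar\'e group.}
A momentum with $0\le p_0<|\vec p|$ can be boosted to negative energy, with its energy decreasing throughout. Since $H\ge0$, equation \eqref{eq:covariance} shows that $\omega$ vanishes near any such momentum. Hence $\omega$ is carried by
\[
    \Omega=\{p:|\vec p|\le p_0<E_*\}.
\]
In the closed forward cone, the energy along a boost is a convex function of the rapidity. If both ends of the path lie in $\Omega$, so does the whole path. Every $L$ is a boost followed by a rotation, so \eqref{eq:covariance} holds for all $L$ and all $\Sigma\subset\Omega\cap L^{-1}\Omega$.

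The sets $L\Omega$ form an open cover of $\widehat\Omega=\{p:p_0\ge|\vec p|,\ p_0^2-|\vec p|^2<E_*^2\}$. Use \eqref{eq:covariance} as the definition of $\omega$ on $L\Omega$. By the previous paragraph the definitions agree on overlaps. We obtain locally finite measures on $\widehat\Omega$, sesquilinear in $F,G$, positive for $F=G$, and satisfying \eqref{eq:covariance} without restriction.

Let $\cH$ be the Hilbert space obtained from $C_c(\widehat\Omega)\otimes\cD$ with the non-negative form
\[
    \ip{h\otimes F}{h'\otimes G}=\int\bar h\,h'\,d\omega_{F,G}.
\]
Let a translation by $a$ multiply $h$ by $e^{i(p_0a^0-\vec p\cdot\vec a)}$, and let $L$ send $h\otimes F$ to $(h\circ L^{-1})\otimes\varrho(L)F$. By \eqref{eq:covariance} this is a unitary representation of the proper orthochronous Poincar\'e group. It is strongly continuous by dominated convergence, and its energy and momentum lie in $\widehat\Omega$.

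The subspace $\{H<E_*\}$ is the closure of $C_c(\Omega)\otimes\cD$. The map $h\otimes F\mapsto h(H,\vec P)\Psi F$ identifies it with $\cH_<$, preserving energy and momentum. This proves (ii) and (iii). Taking $G=F$ and $x=(2t,\vec0)$ in \eqref{eq:main} gives the bound on $\delta(t)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:four}}
\label{app:four}

We compute the second and fourth cumulants of a smeared field, and then apply Theorem~\ref{thm:main}. Constants in this appendix depend only on $a$.

\paragraph{Step 1: shifting the field.}
Let $\tilde a$ be a linear combination of $a$ and $a\circ\Theta$, with coefficients in $[-1,1]$. Put $\varphi(x)=m^3\tilde a(mx)$ and $h=K\varphi$. Then $h(x)=m\,v_m(mx)$, where
\[
    v_m=\big(1-\Delta+m^4(-\Delta)^3\big)^{-1}\tilde a\;\longrightarrow\;(1-\Delta)^{-1}\tilde a
    \qquad\text{in }L^2\cap L^\infty .
\]
In particular $\|h^j\|_{L^2}\le Cm^{j-2}$ for $1\le j\le4$.

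Shifting the Gaussian field by $sh$ gives, under $\mu_g$,
\[
    \log\E\,e^{sf(\varphi)}=\frac{s^2}{2}\int\varphi h+\log\E\exp\Big(-\sum_{j=1}^4s^jA_j\Big),
    \qquad A_j=\binom4j\lambda\int g\,h^jf^{4-j}.
\]
Write $\kappa(\cdots)$ for joint cumulants, and $\kappa_2,\kappa_4$ for the cumulants of $f(\varphi)$. Comparing powers of $s$,
\begin{align}
    \kappa_2&=\int\varphi h-2\,\E A_2+\kappa(A_1,A_1),\label{eq:k2}\\
    \frac{\kappa_4}{24}&=-A_4+\kappa(A_1,A_3)+\tfrac12\kappa(A_2,A_2)-\tfrac12\kappa(A_1,A_1,A_2)+\tfrac1{24}\kappa(A_1,A_1,A_1,A_1).\label{eq:k4}
\end{align}

\paragraph{Step 2: bounding the remainders.}
The Brascamp--Lieb variance inequality~\cite[Theorem~4.1]{BL}, extended through Riemann sums, states that
\[
    \Var A\le\E\int A'\,KA'\le m^{-2}\,\E\|A'\|_{L^2}^2 ,
\]
where $A'$ is the functional derivative of $A$. Let $A$ be centred, and let $B$ be the $L^4(\mu_g)$ norm of $m^{-1}\|A'\|_{L^2}$. Applying the inequality to $A$ and to $A^2$ gives $\|A\|_4^4\le B^4+4\|A\|_4^2B^2$, so $\|A\|_4\le3B$.

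In four dimensions $K(0)$ is bounded uniformly in $m$. By Step~3 of Appendix~\ref{app:main}, so is each moment of $f(x)$. Minkowski's inequality then gives
\[
    \|A_j-\E A_j\|_4\le C\lambda\,m^{-1}\|h^j\|_{L^2}\le C\lambda\,m^{j-3},\qquad j=1,2,3,
\]
and we also have $\E A_2\le C\lambda m^{-2}$.

A cumulant of order two, three or four is bounded by a constant times the product of the centred $L^4$ norms. The last four terms of \eqref{eq:k4} are therefore at most
\[
    C\big(\lambda^2m^{-2}+\lambda^3m^{-5}+\lambda^4m^{-8}\big)\le3C\lambda m
\]
when $\lambda\le m^3$. The last two terms of \eqref{eq:k2} are $O(m)$. These bounds are uniform in $g$, and moments converge as $g\to1$ by uniform integrability. So, under $\mu$,
\begin{equation}
    \kappa_2=\int\tilde a\,v_m+O(m),\qquad\kappa_4=-24\lambda\Big(\int v_m^4+O(m)\Big).
    \label{eq:cumulants}
\end{equation}

\paragraph{Step 3: passing to the Hilbert space.}
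Let $v=(1-\Delta)^{-1}a$, which is strictly positive, and put
\[
    I_2=\int(a\circ\Theta)\,v,\qquad I_4=\int v^2\,(v\circ\Theta)^2 .
\]
Polarising \eqref{eq:cumulants} in $a$ and $a\circ\Theta$ gives
\begin{align*}
    \ip{\Theta O_1}{O_1}&=I_2+o(1),\\
    \ip{\Theta O_2}{O_2}-2\ip{\Theta O_1}{O_1}^2&=\kappa(\Theta O_1,\Theta O_1,O_1,O_1)=-24\lambda\big(I_4+o(1)\big).
\end{align*}
Both observables lie in $U_{1/m}\cE_+$, and their norms are bounded uniformly by the moment inequality. By Theorem~\ref{thm:main},
\[
    \ip{\Theta O_i}{O_i}=\|\Psi O_i\|^2+O(e^{-2E_*/m}),\qquad i=1,2,
\]
with constants independent of $m$ and $\lambda$. Substituting this above proves the theorem. \hfill$\square$

\end{document}
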